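# Discrete Noise on SO(3): One Side Leaks, Two Sides Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Laplace and Bingham mechanisms for metric differential privacy on SO(3) multiply the secret rotation by an independent noise rotation. We ask whether this noise can be made discrete when the product is released without rounding, as in the discrete Laplace mechanism on the integers. For noise applied on one side, we prove tight lower bounds. On rotation matrices with denominator at most an odd number $M$, the infimum of the min-entropy leakage is exactly $\log_2 M$, asymptotically half of the input's bits. On a fixed-point quaternion grid of odd resolution $H$, the least achievable privacy budget is $\Theta(H\log H)$. We then show that noise applied on both sides escapes these bounds. For every finite set of rational rotations and every $\epsilon>0$, we construct a random pair $(N,N')$ of rational rotations such that $x\mapsto NxN'$ has pure metric privacy with budget $\epsilon$ and is arbitrarily close to the Laplace mechanism in Wasserstein distance. No efficiency is claimed for this construction.

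**Keywords:** metric differential privacy; discrete Laplace mechanism; 3D rotations; integer quaternions; lower bounds

## 1. Introduction

Privacy proofs usually assume continuous noise, but a sampler that reads random bits and halts has only countably many outputs. This mismatch can destroy a guarantee [1,2]. For vectors, the standard remedy is to store the data on a grid and add discrete noise in exact arithmetic [3–5]. It works at every privacy budget, however fine the grid.

Hildebrandt, Schömer and Hildebrandt [6] gave two mechanisms for metric differential privacy [7] on SO(3); see also [8] for general manifolds. Both draw a noise rotation $N$ independently of the secret $x$ and release $xN$. Since rational rotations can be multiplied exactly, it is natural to look for discrete versions.

Group theory suggests a difficulty. SO(3) contains free subgroups, the fact behind the Hausdorff and Banach–Tarski paradoxes, so a discrete distribution cannot be almost invariant under every finite set of rotations. The strongest general estimates we know of are the uniform spectral gaps of Breuillard [9, Corollary 1.6] and of Becker and Breuillard [10]. Applied to the square root of the noise distribution, they show that on a fine grid some nearby inputs have outputs at total variation distance at least a small absolute constant. They do not determine the leakage, and to our knowledge they have not been applied to privacy.

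In this work, we determine the leakage of one-sided discrete noise exactly for rotations of bounded denominator (Theorem 1). We find its optimal budget up to a constant factor on a fixed-point grid (Theorem 2). Finally, we construct a discrete Laplace mechanism for any finite set of rational rotations by using both sides (Theorem 3).

Several ingredients are borrowed. The action of rational rotations on trees is familiar from Lubotzky, Phillips and Sarnak [11], and the weights in Theorem 1 follow Patterson's use of Poincaré series [12]. It is known from Liouville actions that a random element of a non-amenable group can nearly erase the point it acts on [13]. Our construction exploits the many factorizations of an integer quaternion [14].

## 2. Background

### 2.1. Rotations and Privacy

Write $[q]$ for the rotation represented by a nonzero quaternion $q$, and $\theta(g)\in[0,\pi]$ for the angle of a rotation $g$. The geodesic distance $d(x,y)=\theta(x^{-1}y)$, called $\phi_6$ in [6], is invariant under multiplication on either side. Integrals over SO(3) use normalized Haar measure. The notation $A=e^{\pm\kappa}B$ means $e^{-\kappa}B\le A\le e^{\kappa}B$.

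A mechanism $\mathcal M$ is **$\epsilon d$-private on $X$** if
$$\mathcal M(x)(E)\le e^{\epsilon d(x,x')}\mathcal M(x')(E)$$
for all $x,x'\in X$ and all events $E$. The Laplace mechanism $\mathcal L_\epsilon(x)$ has density proportional to $e^{-\epsilon d(x,\cdot)}$. The Wasserstein distance $W_1$ between two distributions is the least expected value of $d$ over all couplings.

For a mechanism with countable range and a finite input set $X$, define the **capacity** and the **largest likelihood ratio** by
$$\mathcal C=\sum_y\max_{x\in X}\mathcal M(x)(y),\qquad \Lambda=\sup_{x,x',y}\frac{\mathcal M(x)(y)}{\mathcal M(x')(y)},$$
omitting quotients $0/0$. Seeing the output multiplies the best chance of guessing a uniform input by $\mathcal C$, and $\log_2\mathcal C$ is the min-entropy leakage [15]. An $\epsilon d$-private mechanism has $\mathcal C\le\Lambda\le e^{\epsilon\pi}$, whatever the size of $X$.

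### 2.2. Rational Rotations and Trees

Let $\Gamma=SO(3,\mathbb Q)$. Its elements are the rotations $[q]$ with $q\in\mathbb Z^4\setminus\{0\}$, so it includes every rotation given by a fixed-point or floating-point quaternion. Let $\operatorname{den}(g)$ be the least common denominator of the entries of the matrix $g$, and put $\Gamma_m=\{g:\operatorname{den}(g)=m\}$. The set $\Gamma_1$ is the group of 24 rotations of the cube. We use three classical facts.

**(F1) Denominators** [16]. Let $\operatorname{odd}(n)$ be the odd part of $n$, and let $c(q)$ be the odd part of the greatest common divisor of the coordinates of $q$. Then
$$\operatorname{den}([q])=\operatorname{odd}(|q|^2)/c(q)^2 .$$

**(F2) Trees** [11,17]. For each odd prime $p$, the quaternions over $\mathbb Z_p$ form the ring $M_2(\mathbb Z_p)$, with $|q|^2$ as determinant. Hence $\Gamma$ embeds in $PGL_2(\mathbb Q_p)$ and acts on its $(p+1)$-regular tree $T_p$, which has root $o_p$, distance $d_p$ and set of ends $\mathbb P^1(\mathbb Q_p)$.

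Let $V$ consist of the tuples of vertices $(u_p)$ with $u_p=o_p$ for all but finitely many $p$. Put $o=(o_p)$ and $D(u,v)=\prod_p p^{d_p(u_p,v_p)}$. The Hurwitz order has class number one, so $\Gamma$ acts transitively on $V$. The action preserves $D$, the stabilizer of $o$ is $\Gamma_1$, and
$$D(o,go)=\operatorname{den}(g).$$
In particular, $\operatorname{den}$ is submultiplicative and invariant under inversion. We write $|u_p|=d_p(o_p,u_p)$ for the depth of a vertex.

**(F3) Equidistribution** [18]. Fix an odd $k$, and let $m\to\infty$ through integers coprime to $2k$. If $q$ is uniform among the solutions of $|q|^2=m$ in $\mathbb Z^4$, then $(q/\sqrt m,\ q\bmod k)$ is asymptotically uniform on
$$S^3\times\{a\in(\mathbb Z/k)^4:|a|^2\equiv m\}.$$

## 3. Results

### 3.1. The Exact Leakage of One-Sided Noise

**Definition 1.** *A **one-sided discrete mechanism** releases $xN$, where $N$ is a random rotation with countable range, independent of $x$. A **two-sided discrete mechanism** releases $NxN'$, where the pair $(N,N')$ has countable range and is independent of $x$.*

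For lower bounds on one-sided mechanisms with rational inputs, we may assume $N\in\Gamma$. Indeed, choose a representative $r$ of each coset $\Gamma r$ that meets the range of $N$, and set $\Pi(\gamma r)=\gamma$. Then $\Pi(xN)=x\,\Pi(N)$ for $x\in\Gamma$. The mechanism with rational noise $\Pi(N)$ is thus a post-processing of the original one.

Let $X_M=\{g\in\Gamma:\operatorname{den}(g)\le M\}$. By (F2), $|\Gamma_m|=24m\prod_{p\mid m}(1+1/p)$ for odd $m$, so $|X_M|=\Theta(M^2)$.

**Theorem 1.** *Let $M$ be odd. Over all one-sided discrete mechanisms on $X_M$,*
$$\inf\mathcal C=M\qquad\text{and}\qquad\inf\Lambda=M^2 .$$

**Proof of Theorem.** We first show that for odd $m$ and finite $A\subset\Gamma$,
$$|\Gamma_mA|\ge m|A|. \tag{1}$$
The set $U=A^{-1}o$ has at least $|A|/24$ elements. The set $(\Gamma_mA)^{-1}=A^{-1}\Gamma_m$ consists of all $g$ with $D(u,go)=m$ for some $u\in U$.

Write $m=\prod p^{k_p}$. From $u\in U$, move $k_p$ steps away from the root in each tree. This gives at least $m$ tuples, and each of them determines $u$. Every tuple equals $go$ for 24 rotations $g$, which proves (1).

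For any probability distribution $\nu$ on $\Gamma$, applying (1) to its level sets gives
$$\sum_y\max_{x\in\Gamma_m}\nu(x^{-1}y)=\int_0^\infty\bigl|\Gamma_m\{\nu>t\}\bigr|\,dt\ \ge\ m. \tag{2}$$
Let $\nu$ be the law of $N$. Taking $m=M$ yields $\mathcal C\ge M$.

Every $s\in\Gamma_{M^2}$ can be written as $x'^{-1}x$ with $x,x'\in\Gamma_M$: choose $x'^{-1}o$ to be the coordinatewise midpoint of $o$ and $so$. Hence $\nu(s^{-1}y)\le\Lambda\,\nu(y)$ for all such $s$ and all $y$. Taking $m=M^2$ in (2) yields $\Lambda\ge M^2$.

For the upper bounds, fix $\alpha>1$. Let $\nu(g)\propto\operatorname{den}(g)^{-\alpha}$ on the subgroup of rotations whose denominators have no prime factor above $M$. This subgroup contains $X_M$, and the total weight is
$$24\prod_{2<p\le M}\Bigl(1+\sum_{k\ge1}(p+1)p^{k-1-\alpha k}\Bigr)<\infty .$$
For $x,x'\in X_M$, submultiplicativity gives $\nu(x^{-1}y)\le M^\alpha\nu(y)$ and $\nu(x^{-1}y)\le M^{2\alpha}\nu(x'^{-1}y)$. Thus $\mathcal C\le M^\alpha$ and $\Lambda\le M^{2\alpha}$. Now let $\alpha\downarrow1$. □

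### 3.2. The Least Budget on a Fixed-Point Grid

Metric privacy is mainly meant to protect nearby inputs. We therefore consider the grid
$$G_H=\{[q]:q\in\mathbb Z^4,\ \|q\|_\infty=H\}$$
for odd $H\ge3$, such as $H=2^b-1$. It covers SO(3) with spacing of order $1/H$. For $q$ in
$$F_H=\{(H,a,b,c)\in\mathbb Z^4:-H\le a<H,\ |b|,|c|\le H\},$$
the grid points $[q]$ and $[q+\mathbf i]$ differ by one unit in a single coordinate.

**Theorem 2.** *There is an absolute constant $C$ such that, for odd $H$, every one-sided discrete mechanism satisfies*
$$\frac1{|F_H|}\sum_{q\in F_H}\operatorname{TV}\bigl([q]N,\ [q+\mathbf i]N\bigr)\ge1-\frac{C}{\sqrt H}.$$
*The infimum $\epsilon^*(H)$ of the budgets for which some one-sided discrete mechanism is $\epsilon d$-private on $G_H$ satisfies*
$$\bigl(\tfrac14-o(1)\bigr)H\ln H\le\epsilon^*(H)\le\bigl(14+o(1)\bigr)H\ln H .$$

**Proof of Theorem.** Put $x=[q]$ and $x'=[q+\mathbf i]$, and assume $N\in\Gamma$. The attacker prefers the candidate that explains the output by noise with the smaller denominator. That is, the attacker guesses $x$ on the event
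$$E_q=\{y:\operatorname{den}(x^{-1}y)<\operatorname{den}(x'^{-1}y)\}.$$
By P1 (Appendix A), for each fixed $n\in\Gamma$ only $O(H^{5/2})$ choices of $q$ have $xn\notin E_q$ or $x'n\in E_q$. Since $|F_H|\ge8H^3$, averaging over $N$ gives
$$\frac1{|F_H|}\sum_q\bigl(\Pr[xN\notin E_q]+\Pr[x'N\in E_q]\bigr)\le\frac C{\sqrt H}.$$
This proves the first claim.

For some $q$, both error probabilities are at most $C/\sqrt H$. Privacy then forces $\epsilon\,d(x,x')\ge\frac12\ln H-O(1)$. The angle between $q$ and $q+\mathbf i$ is at most $1/H$, so $d(x,x')\le2/H$. The lower bound follows.

For the upper bound, let $q\ne\pm q'$ be grid quaternions with unit vectors $a,a'$. We have $q=Ha/\|a\|_\infty$ and $\|a\|_\infty\ge\frac12$, and likewise for $q'$. Therefore
$$1\le\|q\mp q'\|_\infty\le4H|a\mp a'|.$$
Distinct points of $G_H$ are thus at distance at least $1/(2H)$.

Let $S=G_H^{-1}G_H$, so that $|S|=O(H^6)$, and let $\ell$ be word length in the group generated by $S$. Take $\nu(g)\propto(H|S|)^{-\ell(g)}$ on this group. The total weight is at most $\sum_{k\ge0}H^{-k}$, and every likelihood ratio is at most $H|S|$. Hence the budget $2H\ln(H|S|)$ suffices. □

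The noise in the last step is the identity with probability at least $1-1/H$. So no one-sided discrete mechanism improves the budget by more than a constant factor over one that almost always publishes the secret.

### 3.3. A Two-Sided Discrete Laplace Mechanism

The attack above reads arithmetic information from the output. We remove this information in two steps. First, we correlate $N$ and $N'$ so that the law of the output's denominator hardly depends on $x$. Second, we put many auxiliary primes into their denominators. Whatever output is observed, a factor $p$ may have cancelled between the two sides with probability at least of order $1/p$. Since $\sum1/p$ diverges, these unseen cancellations hide the remaining information.

Let $X\subset\Gamma$ be finite. Let $P$ be a nonempty finite set of odd primes containing all prime factors of the denominators in $X$. The group $\Gamma$ acts on $V_P=\prod_{p\in P}T_p$. For $z\in V_P$, let $S(z)$ be the set of tuples with the same depths as $z$. For $v\in V_P$, fix $\gamma_v\in\Gamma$ such that $\gamma_vo$ agrees with $v$ on $P$ and with $o$ elsewhere.

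**Definition 2.** *Fix $\epsilon'>0$, a summable function $f:V_P^2\to[0,\infty)$, a continuous function $\psi:SO(3)\to[0,1]$, and a finite set $Q$ of odd primes disjoint from $P$. Put $m_Q=\prod_{p\in Q}p$. Repeat the following until a pair is accepted.*

1. *Draw $(v,w)$ with probability proportional to $f(v,w)$.*
2. *Independently draw $h\in\Gamma$ with denominator of the form $\prod_{p\in Q}p^{k_p}$, giving each such rotation weight $\prod_{p\in Q}(2p)^{-k_p}$.*
3. *Independently draw $g$ uniformly from $\Gamma_{m_Q}$.*
4. *Set $N=h\gamma_w^{-1}$ and $N'=\gamma_vg$. Accept with probability $e^{-\epsilon'\theta(N)}\psi(N')$.*

*The mechanism $\mathcal M$ releases $NxN'$.*

The weights in step 2 have the finite sum $24\prod_{p\in Q}(2p+1)/p$.

**Theorem 3.** *For every finite $X\subset SO(3,\mathbb Q)$ and all $\epsilon,\delta>0$, the parameters in Definition 2 can be chosen so that $\mathcal M$ is $\epsilon d$-private on $X$ and*
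$$W_1\bigl(\mathcal M(x),\mathcal L_\epsilon(x)\bigr)\le\delta\qquad\text{for all }x\in X .$$

**Proof of Theorem.** We may assume $|X|\ge2$.

*Parameters.* Choose $\epsilon'\in(0,\epsilon)$ with $W_1(\mathcal L_{\epsilon'}(x),\mathcal L_\epsilon(x))\le\delta/3$; this distance does not depend on $x$. Choose $\psi\not\equiv0$ supported on $\{\theta\le\delta/3\}$. Choose $\kappa>0$ such that
$$4\kappa\le(\epsilon-\epsilon')\,d(x,x')\qquad\text{for all distinct }x,x'\in X. \tag{3}$$
For each $p\in P$, take $f_p$ and $t_p$ from P2 (Appendix B) with tolerance $\kappa/|P|$. Set $f(v,w)=\prod_pf_p(v_p,w_p)$. Then, for all $x\in X$ and all integers $k_p\ge0$,
$$\sum_{\substack{v,w\\ d_p(w_p,xv_p)=k_p\ \forall p\in P}}f(v,w)=e^{\pm\kappa}\prod_{p\in P}t_p^{k_p}. \tag{4}$$
Only finitely many $v$ occur in the support of $f$, and below $v$ ranges over these. The set $Q$ is chosen last, with $\sum_{p\in Q}1/p$ sufficiently large.

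*An exact formula.* Let $\omega_x(y)$ be the total weight of the proposals with $NxN'=y$, including the acceptance factor. Then $\mathcal M(x)(y)=\omega_x(y)/Z$, where $Z$ does not depend on $x$.

Fix $y\in\Gamma$ and put $u=y^{-1}o$. Given $x$, $v$ and $g$, the equation $NxN'=y$ forces $N=y(x\gamma_vg)^{-1}$. For each $w$, it then forces $h=N\gamma_w$, and
$$\operatorname{den}(h)=D(\gamma_wo,\ x\gamma_vgu).$$
We read this identity one prime at a time.

- For $p\notin P\cup Q$, a nonzero weight requires $u_p=o_p$. If this fails, $\omega_x(y)=0$ for every $x$, so assume it holds.
- For $p\in P$, a nonzero weight requires $w_p=x\gamma_vg\,u_p$. This determines $w$.
- For $p\in Q$, the rotations $x,\gamma_v,\gamma_w$ fix $o_p$, so $k_p=d_p(g^{-1}o_p,u_p)$.

Writing $u_P$ for the $P$-coordinates of $u$, we obtain
$$\omega_x(y)=\sum_v\sum_{g\in\Gamma_{m_Q}}B_u(g)\,f(v,x\gamma_vg\,u_P)\,\Psi_{x,y,v}(g), \tag{5}$$
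where
$$B_u(g)=\prod_{p\in Q}(2p)^{-d_p(g^{-1}o_p,u_p)},\qquad \Psi_{x,y,v}(g)=\psi(\gamma_vg)\,e^{-\epsilon'd(x\gamma_vg,\,y)}.$$

*Averaging over $g$.* We check the hypotheses of P3 (Appendix C) for the three factors in (5), uniformly in $y$.

First, let $B(u)=\sum_gB_u(g)$ and give $g$ the law $B_u/B(u)$. The coordinates $g^{-1}o_p$, for $p\in Q$, are then independent neighbours of the roots. If $u_p=o_p$, the neighbour is uniform. Otherwise, the neighbour towards $u_p$ has $4p^2$ times the weight of each of the other $p$ neighbours. In both cases, every neighbour has probability at least $1/(4p^2+p)$. Thus $g$ is $Q$-diffuse in the sense of P3, for every $u$.

Second, the functions $\Psi_{x,y,v}$ lie in a compact subset of $C(SO(3))$ that does not depend on $Q$. Their integrals are independent of $v$ and bounded below:
$$\int\Psi_{x,y,v}=I(x,y):=\int\psi(g)e^{-\epsilon'd(xg,y)}\,dg\ \ge\ e^{-\epsilon\pi}\int\psi .$$

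Third, by P2 there is $K_0$ such that $f_p(v_p,w_p)$ depends only on $v_p$ and $|w_p|$ when $|w_p|>K_0$. Let $K_1$ bound all the depths $|x\gamma_vo_p|$, and put $K=K_0+K_1$. If $|z_p|>K$, then $|x\gamma_vz_p|>K_0$, and this depth is determined by $|z_p|$ and the ancestor of $z_p$ at depth $K$. So, on $S(u_P)$, the function $z\mapsto f(v,x\gamma_vz)$ depends only on the truncation of $z$ at depth $K$. Truncation commutes with $g$, because $g$ fixes $o_p$ for $p\in P$.

Let $\bar u$ be the truncation of $u_P$. For sufficiently large $Q$, P3 now gives
$$\mathbb E\bigl[\Psi_{x,y,v}(g)\mathbf 1\{g\bar u=\bar z\}\bigr]=e^{\pm\kappa}\,\frac{I(x,y)}{|S(\bar u)|}$$
simultaneously for all $x,y,v$ and $\bar z\in S(\bar u)$. The error is multiplicative because $I$ is bounded below and $|S(\bar u)|$ is bounded above. Since $f\ge0$, substituting in (5) yields
$$\omega_x(y)=e^{\pm\kappa}\,\frac{B(u)\,I(x,y)}{|S(u_P)|}\sum_v\sum_{z\in S(u_P)}f(v,x\gamma_vz).$$

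*Privacy.* As $z$ runs over $S(u_P)$, the tuple $w=x\gamma_vz$ runs over the solutions of $d_p(w_p,xv_p)=|u_p|$, $p\in P$. By (4),
$$\omega_x(y)=e^{\pm2\kappa}A(y)\,I(x,y),$$
where $A(y)>0$ does not depend on $x$. In particular, $Z>0$. Invariance of $d$ gives $I(x,y)\le e^{\epsilon'd(x,x')}I(x',y)$. Together with (3), for $x\ne x'$,
$$\frac{\mathcal M(x)(y)}{\mathcal M(x')(y)}\le e^{4\kappa+\epsilon'd(x,x')}\le e^{\epsilon d(x,x')}.$$

*Accuracy.* The proposal $h$ is also $Q$-diffuse, since $h^{-1}o_p$ equals each neighbour of $o_p$ with probability $1/(4p+2)$. Given $(v,w,g)$ and acceptance, the law of $N$ is that of $h\gamma_w^{-1}$ reweighted by $e^{-\epsilon'\theta}$.

Apply P3, with $z$ the tuple of roots, to the compact family
$$h\mapsto F(h\gamma)\,e^{-\epsilon'\theta(h\gamma)},\qquad\gamma\in SO(3),\quad F\text{ 1-Lipschitz},\quad|F|\le\pi .$$
This family includes the normalizing case $F=1$. By Kantorovich duality, for sufficiently large $Q$ every such conditional law is within $\delta/3$ of $\mathcal L_{\epsilon'}(1)$ in $W_1$. The same then holds for the law of $N$.

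Hence the law of $Nx$ is within $\delta/3$ of $\mathcal L_{\epsilon'}(x)$. Finally, $d(NxN',Nx)=\theta(N')\le\delta/3$. With the choice of $\epsilon'$, the three errors sum to at most $\delta$. □

### 3.4. Comparing the Mechanisms

Theorems 1–3 give the following infima.

| Quantity | One-sided discrete noise | Two-sided discrete noise |
|---|---|---|
| Capacity on $X_M$, $M$ odd | $M$ | $1$ |
| Largest likelihood ratio on $X_M$, $M$ odd | $M^2$ | $1$ |
| Budget on $G_H$, $H$ odd | $\Theta(H\log H)$ | $0$ |

The second factor in Theorem 3 can have an arbitrarily small angle. However, both factors must be spread over many values.

**Corollary 1.** *If a two-sided discrete mechanism is $\epsilon d$-private on $X_M$, with $M$ odd, then every value of $N$ and every value of $N'$ has probability at most $e^{\epsilon\pi}/M$.*

**Proof of Corollary.** Conditionally on $N=n$, the mechanism is one-sided up to a bijection of the outputs. By Theorem 1, $e^{\epsilon\pi}\ge\mathcal C\ge M\Pr[N=n]$. Since $X_M=X_M^{-1}$, inverting inputs and outputs gives the claim for $N'$. □

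## 4. Discussion

The mechanisms of [6] are private as continuous distributions, but no choice of discrete noise preserves their form $xN$ together with a useful guarantee on fine fixed-point grids. Comparing two denominators separates typical neighbouring inputs almost perfectly. In contrast, an input-independent random isometry $x\mapsto NxN'$ with rational factors recovers pure privacy and the accuracy of the Laplace mechanism on any finite rational input set.

The lower bounds assume that the product is released exactly and that the noise is independent of the input. They do not apply to rounded outputs. For example, the ideal Laplace output rounded to a grid is private by post-processing. The practical lesson is that a one-sided implementation must include its output rounding in the privacy proof, because more accurate sampling of the noise cannot replace it.

Theorem 3 is an existence result. Its noise has infinite support, and the slow divergence of $\sum1/p$ makes the denominators enormous. We leave open the smallest bit length of private two-sided noise, and whether such noise exists for every finite set of rotations with real entries.

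## Appendix A. P1: Cancellation in Products of Integer Quaternions

**Theorem A1.** *Let $H$ be odd and $n\in\Gamma$. For $q\in F_H$, put $x=[q]$ and $x'=[q+\mathbf i]$. The number of $q$ with*
$$\operatorname{den}(x'^{-1}xn)\le\operatorname{den}(n)\quad\text{or}\quad\operatorname{den}(x^{-1}x'n)\le\operatorname{den}(n)$$
*is $O(H^{5/2})$, with an absolute implied constant.*

**Proof of Theorem.** Write $n=[r]$, where $r$ has coprime integer coordinates. Put $q'=q+\mathbf i$, and let a bar denote conjugation. We claim that
$$c(\bar q'qr)\le c(qr)\,c(\bar q'\mathbf ir). \tag{A1}$$
Fix an odd prime $p$. Let $e,\alpha,\beta$ be its exponents in the three terms of (A1), in order, and let $\mu,\mu'$ be its exponents in $|q|^2,|q'|^2$. We have
$$\bar q'qr=|q|^2r-\mathbf iqr=|q'|^2r-\bar q'\mathbf ir .$$
If $\alpha<\mu$, then $e=\alpha$. If $\beta<\mu'$, then $e=\beta$. Otherwise, multiplying on the left by $\bar qq'$ shows that $e\le\mu+\mu'\le\alpha+\beta$. This proves (A1).

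A sum of four squares with an odd term is not divisible by 8. Also, $|q|^2$ and $|q'|^2$ have opposite parity. Hence $\operatorname{odd}(|q|^2|q'|^2)\ge H^4/4$. By (F1), the first inequality in the theorem implies $c(\bar q'qr)\ge H^2/2$. By (A1), either $c(qr)$ or $c(\bar q'\mathbf ir)$ is then at least $H/2$.

For odd $k$, consider the lattice $L_k=\{a\in\mathbb Z^4:k\mid ar\}$. Multiplying by $\bar a$ shows that $k$ divides $|a|^2$ for every $a\in L_k$. Distinct points of $L_k$ are therefore at least $\sqrt k$ apart.

The face $\{H\}\times[-H,H]^3$ meets $L_k$ only if $k\le4H^2$. Covering the face by cubes of side $\sqrt k/2$ shows that it then contains at most $(6H/\sqrt k)^3$ points of $L_k$. So the number of integer points $a$ on the face with $c(ar)\ge H/2$ is at most
$$216H^3\sum_{k\ge H/2}k^{-3/2}=O(H^{5/2}).$$
Apply this to $a=q$, and to $a=\bar q'$ with $\mathbf ir$ in place of $r$. This handles the first inequality.

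The second is handled in the same way, using $\bar qq'r=|q'|^2r+\mathbf iq'r=|q|^2r+\bar q\mathbf ir$. □

## Appendix B. P2: Balancing Distances on a Tree

**Theorem A2.** *Let $X\subset PGL_2(\mathbb Q_p)$ be finite with $|X|\ge2$, and let $\kappa>0$. There are $t\in(0,1)$ and a summable function $f_p:T_p^2\to[0,\infty)$ with the following properties.*

1. *Only finitely many $v$ occur in the support of $f_p(v,w)$. For large $|w|$, the value depends only on $v$ and $|w|$.*
2. *For all $x\in X$ and $k\ge0$,*
$$a_x(k):=\sum_{v,w:\ d_p(w,xv)=k}f_p(v,w)=e^{\pm\kappa}t^k .$$

**Proof of Theorem.** Let $J\ge1$ be an integer bounding all the depths $|xo_p|$. Begin with $v=o_p$ and, for each $\ell\ge J$, spread total weight $t^\ell$ uniformly over the vertices $w$ of depth $\ell$.

For uniform $w$ of depth $\ell\ge J$, the variable $\Delta_x=d_p(w,xo_p)-\ell$ lies in $[-J,J]$, and its law does not depend on $\ell$. These initial weights therefore contribute
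$$a^0_x(k)=\mathbb E\bigl[t^{k-\Delta_x}\mathbf 1\{k-\Delta_x\ge J\}\bigr].$$
This is at most $t^{k-J}$ for all $k$, and at least $t^{k+J}$ for $k\ge2J$. It remains to fill the deficits
$$e_x(k)=t^{k-J}-a_x^0(k)\in[0,t^{-J}],\qquad 0\le k<2J.$$

A nontrivial element of $PGL_2(\mathbb Q_p)$ fixes at most two ends. Choose an end fixed by none of the elements $x^{-1}x'$ with $x\ne x'$ in $X$. Along the ray to this end, all the distances $d_p(xv,x'v)$ tend to infinity. For any $R$, we can thus choose $v_1,\dots,v_R$, independently of $t$, such that distances $d_p(xv_i,x'v_i)$ with $x\ne x'$ belonging to different indices $i$ differ by more than $4J$.

For each $x\in X$, $k<2J$ and $i\le R$, choose a vertex $w$ at distance $k$ from $xv_i$. Add weight $e_x(k)/R$ to the pair $(v_i,w)$. This fills every deficit, and property 1 holds.

The added weight also affects the inputs $x'\ne x$, at a distance within $2J$ of $d_p(xv_i,x'v_i)$. For a given input and distance, at most one index $i$ has such an effect. The total side effect there is at most $2J|X|t^{-J}/R$. It vanishes at distances above some $L$ that does not depend on $t$. Consequently, for all $x$ and $k$,
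$$t^J\le\frac{a_x(k)}{t^k}\le t^{-J}\Bigl(1+\frac{2J|X|}{R}\,t^{-L}\Bigr).$$
Choose $R$ with $1+2J|X|/R<e^\kappa$, and then take $t$ sufficiently close to 1. □

## Appendix C. P3: Mixing by Many Primes

Let $Q$ be a finite set of odd primes. Call a random $g\in\Gamma$ **$Q$-diffuse** if $b=g^{-1}o$ satisfies the following conditions.

- Its coordinates are independent, and $b_p=o_p$ for $p\notin Q$.
- For $p\in Q$, the coordinate $b_p$ equals each neighbour of $o_p$ with probability at least $1/(4p(p+1))$.
- Given $b$, the rotation $g$ is uniform among its 24 possible values.

**Theorem A3.** *Fix a finite set $P$ of odd primes, an integer $K$, a compact set $\mathcal F\subset C(SO(3))$ and $\eta>0$. If $Q$ is disjoint from $P$ and $\sum_{p\in Q}1/p$ is sufficiently large, then every $Q$-diffuse $g$ satisfies*
$$\Bigl|\,\mathbb E\bigl[\Psi(g)\mathbf 1\{gz=z'\}\bigr]-\frac1{|S(z)|}\int\Psi\,\Bigr|\le\eta$$
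*for all $\Psi\in\mathcal F$, all $z\in V_P$ with depths at most $K$, and all $z'\in S(z)$.*

**Proof of Theorem.** First let $h$ be uniform on $\Gamma_m$, where $m$ is odd, squarefree and divisible by no prime in $P$. We show that $(h,hz)$ equidistributes on $SO(3)\times S(z)$ as $m\to\infty$.

By Jacobi's four-square theorem, the integer quaternions with $|q|^2=m$ give $4\prod_{p\mid m}(p+1)$ rotations. If two of them differ by a left factor in $\Gamma_1$, that factor is represented by an integer quaternion of odd norm. It is then one of $[1],[\mathbf i],[\mathbf j],[\mathbf k]$. Since $|\Gamma_m|=24\prod_{p\mid m}(p+1)$, the rotation $h$ has the law of $\sigma[q]$, where $\sigma\in\Gamma_1$ and $q$ are independent and uniform.

Put $k=\prod_{p\in P}p^{|z_p|}$. The set $S(z)$ is the projective line over $\mathbb Z/k$, on which $q$ acts through its residue modulo $k$. The residues of norm $m$ form a coset of $SL_2(\mathbb Z/k)$, and this group is transitive on the projective line. The claimed equidistribution now follows from (F3).

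The convergence is uniform over the finitely many pairs $z,z'$. It is also uniform over all right translates of functions in $\mathcal F$, because these form a compact set.

Now let $g$ be $Q$-diffuse. We can generate $b=g^{-1}o$ as follows. Independently mark each $p\in Q$ with probability $1/(4p)$. Draw each marked coordinate uniformly from the neighbours of its root, and each unmarked coordinate from the corresponding residual distribution.

Condition on the marks and on the unmarked coordinates. Let $m$ be the product of the marked primes, and let $b^0$ be $b$ with the marked coordinates replaced by roots. Choose $g_0\in\Gamma$ with $g_0^{-1}o=b^0$. Conditionally, $b$ is uniform on $\{b:D(b^0,b)=m\}$. Hence $g$ has the law of $hg_0$ with $h$ uniform on $\Gamma_m$.

The rotation $g_0$ fixes $o_p$ for $p\in P$, so $g_0z\in S(z)$. By the first part, the conditional error is at most $\eta/2$ once $m$ exceeds a threshold depending only on $P,K,\mathcal F,\eta$. In all cases, it is at most $2\max_{\Psi\in\mathcal F}\|\Psi\|_\infty$.

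The number of marked primes has mean $\sum_{p\in Q}1/(4p)$ and variance at most its mean. By Chebyshev's inequality, the probability that $m$ stays below the threshold tends to zero as this mean grows. □
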